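\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\R_{\le r}^{m\times n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\hn}[1]{\Vert #1\Vert_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ttau}{\tilde\tau}
\newcommand{\tL}{\tilde\Lambda}
\DeclareMathOperator{\s}{s}
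\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\title{The optimal convergence rate of retraction-free descent\\ in low-rank optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retraction-free methods minimize a function on the variety of $m$-by-$n$ real matrices of rank at most $r$ by moving along straight lines contained in the variety. Their analysis rests on one inequality: each step lowers the cost by at least $\tau$ times the square of a standard measure of Bouligand stationarity. This paper determines how fast such a method can converge when its directions are chosen in the best possible way. Consider a minimizer of rank $r$ at which the Riemannian Hessian has its eigenvalues in $[L/\kappa,L]$, and let $\Lambda:=4/(\tau L)$. If $8\le\Lambda\le\sqrt\kappa$, then, for a strongly convex quadratic function and an open set of initial points, no such method beats an explicit linear rate, even if it knows the minimizer. A new method, whose accumulation points are Bouligand stationary, attains that rate up to a bounded shift in $\Lambda$. It converges superlinearly once $\Lambda$ exceeds $\sqrt\kappa$ by an absolute constant. When the cost is only required not to increase, the best worst-case progress in $N$ steps is computed exactly: about $\frac\pi4\sqrt\kappa$ straight steps are necessary and sufficient to do the work of one Newton step. The lower bounds hold on every curved feasible set.
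\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $m$, $n$, and $r$ be positive integers with $r<\min\{m,n\}$. A basic problem of low-rank optimization is
\begin{equation}
\label{eq:problem}
\min_{X\in\V}f(X),\qquad \V:=\{X\in\R^{m\times n}\mid\rank X\le r\},
\end{equation}
where $f:\R^{m\times n}\to\R$ is assumed here to be twice continuously differentiable. Most line-search methods for \eqref{eq:problem} leave the feasible set along a tangent direction and return to it by a retraction. Schneider and Uschmajew \cite{SU} observed that $\V$ contains enough straight lines to make the retraction unnecessary. Their retraction-free descent (RFD) was given a rank reduction mechanism in \cite{OA23}. This ensures that its accumulation points are Bouligand stationary (B-stationary), which cannot be taken for granted on $\V$ \cite{LKB}. Olikier and Absil \cite{OA24} then allowed \emph{any} gradient-related direction along which one can move without leaving $\V$. They call the resulting class of methods ERFDR. Rank reductions aside, its iterations satisfy
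\begin{equation}
\label{eq:step}
[X_i,X_{i+1}]\subseteq\V,\qquad f(X_{i+1})\le f(X_i)-\tau\s(X_i)^2,
\end{equation}
where $[\cdot,\cdot]$ is a line segment and $\s$ is the standard measure of B-stationarity. The constant $\tau>0$ depends on the parameters and on a Lipschitz constant of $\nabla f$.

In \cite{OA24}, the freedom in the direction is used to make the iterations cheap, which leads to the method CRFDR. The present paper asks how much speed that freedom can provide. How fast can a sequence satisfying \eqref{eq:step} converge? In particular, is there a retraction-free counterpart of Newton's method? The following is known near a nondegenerate minimizer of rank $r$: (i) with a retraction, Newton and trust-region methods converge superlinearly \cite{AMS,AAM,RB}; (ii) RFD and its variants converge linearly \cite{SU,OUV}; (iii) alternating minimization, which is also retraction-free, converges linearly, and its optimal overrelaxation was found in \cite{ORU} by extending Young's theory \cite{Young}. These results concern particular algorithms. The classical lower bounds do not answer the question either, since they restrict the information available to the algorithm \cite[\S 2.1]{Nesterov} or require a stationary linear recurrence \cite{ASS}.

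This paper shows that the answer depends on a sharp threshold. Let $X_*$ be a minimizer of rank $r$ at which the Riemannian Hessian has its eigenvalues in $[L/\kappa,L]$, and let $\Lambda:=4/(\tau L)$. For $\Lambda\in(0,\sqrt\kappa]$, define
\begin{equation}
\label{eq:rho}
t(\Lambda):=\frac{\Lambda}{\kappa\big(1+\sqrt{1-\Lambda^2/\kappa}\big)},\qquad\rho(\Lambda):=1-2t(\Lambda).
\end{equation}
\begin{enumerate}
\item If $8\le\Lambda\le\sqrt\kappa$, there are a strongly convex quadratic $f$ and an open set of initial points, with $X_*$ in its closure, from which every sequence satisfying \eqref{eq:step} has convergence factor at least $\rho(\Lambda)$ (Theorem~\ref{thm:lower}). Nothing is assumed on how the sequence is produced.
\item If $\Lambda>33$, then, for every $f$ as above, a new method called DRFDR satisfies \eqref{eq:step} near $X_*$ and converges locally to $X_*$. Its convergence factor is at most $\rho(\Lambda-33)$ if $\Lambda<\sqrt\kappa+25$, and it converges superlinearly otherwise (Theorem~\ref{thm:local}). From every initial point, its accumulation points are B-stationary (Theorem~\ref{thm:global}).
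\item If $\tau=0$, then the best factor by which $N$ steps reduce $f-f(X_*)$ near $X_*$ is, in the worst case, exactly $\cos^2(\min\{(2N-1)\arctan(1/\sqrt\kappa),\frac\pi2\})$ (Theorem~\ref{thm:exact}). The problem of best rank-$r$ approximation is a worst case (Proposition~\ref{prop:EY}).
\end{enumerate}
Two by-products concern \cite{OA24} directly. No choice of directions improves the order $1/\sqrt{i+1}$ of the worst-case bound on $\s$ proved there (Corollary~\ref{cor:ERFDR}). Moreover, no curved set has a restricted tangent cone with a constant better than the $1/\sqrt2$ of $\V$ (Corollary~\ref{cor:cone}).

The mechanism is the following. On a curved set, some tangent direction makes an angle of at least $\pi/4$ with every line of the set through the given point. If $f$ has a narrow valley in that direction, straight steps must zigzag across the valley, and they advance quickly only if they climb high on its walls. Advancing along the valley frees cost that can be spent on climbing, but the inequality in \eqref{eq:step} withdraws an amount that grows with the height. For $\Lambda\le\sqrt\kappa$, the two effects balance and the iterates are trapped in a cone. DRFDR spends all that the inequality leaves. It overshoots the minimizer on a subspace, as overrelaxation does \cite{Young,ORU}, but it does so towards a projection of the Newton point, in the manner of Powell's dogleg \cite{Powell}; hence the ``D''. For $\tau=0$, the argument reduces to following an angle that grows by a fixed amount at each step, an idea borrowed from the analysis of Grover's search algorithm and of its optimality \cite{Grover,Zalka}.

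Section~\ref{sec:prelim} collects the background. The lower bound is proved in Section~\ref{sec:lower}. The dogleg direction and the DRFDR algorithm are introduced and studied in Sections~\ref{sec:dogleg} and~\ref{sec:DRFDR}. Section~\ref{sec:exact} treats the case $\tau=0$, and Section~\ref{sec:conclusion} contains concluding remarks.

\section{Preliminaries}
\label{sec:prelim}
The Frobenius inner product and norm are written $\ip\cdot\cdot$ and $\norm\cdot$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $X^\dagger$ is its Moore--Penrose inverse. Throughout the paper, $L>0$, $\kappa>1$, and
\[
\ell:=\frac L\kappa,\qquad\varphi:=\arctan\frac1{\sqrt\kappa},\qquad\text{so that}\qquad\cos2\varphi=\frac{\kappa-1}{\kappa+1},\qquad\tan2\varphi>\frac2{\sqrt\kappa}.
\]
For $\Lambda\in(0,\sqrt\kappa]$, the ratio $t(\Lambda)/\Lambda$ increases with $\Lambda$, and $t=t(\Lambda)$ satisfies
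\begin{equation}
\label{eq:t}
1+\kappa t^2=\frac{2\kappa t}{\Lambda},\qquad\frac{\Lambda}{2\kappa}\le t\le\frac\Lambda\kappa\le\frac1{\sqrt\kappa}.
\end{equation}

\begin{proposition}[Wielandt's inequality {\cite[\S 7.4]{HJ}}]
\label{prop:wielandt}
Let $H$ be a self-adjoint operator on a Euclidean space, with eigenvalues in $[\ell,L]$. If $\ip AB=0$, then $|\ip A{HB}|\le\cos2\varphi\,\sqrt{\ip A{HA}\ip B{HB}}$.
\end{proposition}

\subsection{Elements of geometry}
See \cite[\S 2]{OA24} and \cite{AMS} for the material in this section. Let $\cS\subseteq\R^{m\times n}$ be closed; unless stated otherwise, $\cS=\V$. For $X\in\cS$, all projections of $-\nabla f(X)$ onto the Bouligand tangent cone $T(X)$ to $\cS$ at $X$ have the same norm, denoted by $\s(X)$. The point $X$ is \emph{B-stationary} if $\s(X)=0$. Where $\cS$ is a smooth embedded submanifold, $T(X)$ is the tangent space and $\s(X)$ is the norm of the Riemannian gradient $\grad f(X)$, which is continuous. The Riemannian Hessian is denoted by $\Hess f(X)$.

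Near a matrix $X$ of rank $r$, the set $\V$ coincides with the smooth manifold of matrices of rank $r$, and
\[
T(X)=T_1(X)+T_2(X),\qquad T_1(X):=X\R^{n\times n},\qquad T_2(X):=\R^{m\times m}X.
\]
Both affine spaces $X+T_j(X)$ lie in $\V$. The orthogonal projections onto $T_1(X)$ and $T_2(X)$ are $\Pi_1G:=XX^\dagger G$ and $\Pi_2G:=GX^\dagger X$. Since they commute,
\begin{equation}
\label{eq:perp}
T(X)\cap T_1(X)^\perp\subseteq T_2(X),\qquad T(X)\cap T_2(X)^\perp\subseteq T_1(X).
\end{equation}
Moreover, for all $G_1\in T_1(X)$ and $G_2\in T_2(X)$,
\begin{equation}
\label{eq:two}
X+G_1+G_2+G_2X^\dagger G_1=(I_m+G_2X^\dagger)(X+G_1)\in\V.
\end{equation}

Given $X_*$ of rank $r$, let $\cF$ be the set of twice continuously differentiable $f$ such that $\grad f(X_*)=0$ and the eigenvalues of $H_*:=\Hess f(X_*)$ lie in $[\ell,L]$. Let $f\in\cF$, $X_k\in\V$, and $0<\varepsilon_k\to0$. If $(X_k-X_*)/\varepsilon_k\to E$, then $E\in T(X_*)$ and Taylor's theorem gives
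\begin{equation}
\label{eq:taylor}
\frac{\grad f(X_k)}{\varepsilon_k}\to H_*E,\qquad\frac{f(X_k)-f(X_*)}{\varepsilon_k^2}\to\frac12\ip E{H_*E}.
\end{equation}

\subsection{Retraction-free descent}
\begin{definition}
A pair $(X,Y)$ is a \emph{straight step} if $[X,Y]\subseteq\cS$. Given $\tau\ge0$, it is a \emph{$\tau$-step} if, in addition, $f(Y)\le f(X)-\tau\s(X)^2$. A finite or infinite sequence $(X_i)$ is a \emph{$\tau$-sequence} if every $(X_i,X_{i+1})$ is a $\tau$-step.
\end{definition}

RFD and alternating minimization move in $T_1(X)\cup T_2(X)$, but straight steps are more general. For instance, let $X=\operatorname{diag}(1,1,0)$ and $G=e_1e_3^\top+e_3e_2^\top$. Then $X+\alpha G$ has rank $2$ for all $\alpha\in\R$, although $G\notin T_1(X)\cup T_2(X)$.

The ERFDR map \cite[Algorithm~4.1]{OA24} has line-search parameters $0<\underline\alpha\le\overline\alpha$ and $\beta,c\in(0,1)$, parameters $\kappa_1\in(0,\frac12]$ and $\kappa_2\in(0,1]$ that constrain the direction, and a rank reduction threshold $\Delta>0$. The ERFDR algorithm \cite[Algorithm~4.2]{OA24} iterates it with thresholds $\Delta_i$, and the CRFDR map \cite[Definition~6.3]{OA24} is a special case of it. Only the following properties are needed.

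\begin{proposition}[{\cite[Corollary~3.2 and Lemma~4.1]{OA24}}]
\label{prop:ERFDR}
Let $Y$ be any output of the ERFDR map for the input $X\in\V$. Then $f(Y)\le f(X)$, and the following hold.
\begin{enumerate}
\item If $\sigma_r(X)>\Delta$ and $\nabla f$ is $L$-Lipschitz continuous, then $(X,Y)$ is a $\tau$-step with
\begin{equation}
\label{eq:tauERFD}
\tau=c\,\kappa_1\min\{\underline\alpha,\,2\beta\kappa_2(1-c)/L\}.
\end{equation}
\item For every $\underline X\in\V$ that is not B-stationary, there are $\varepsilon,\delta>0$ such that $f(Y)\le f(X)-\delta$ whenever $\norm{X-\underline X}\le\varepsilon$.
\end{enumerate}
\end{proposition}

\section{A lower bound on the convergence rate}
\label{sec:lower}
The lower bound uses only the curvature of the feasible set, so it is proved for a general $\cS$. Section~\ref{subsec:curved} finds a tangent direction that straight steps cannot follow. Section~\ref{subsec:bound} turns it into a hard instance, and Section~\ref{subsec:ERFDR} applies the result to ERFDR.

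\subsection{Straight steps on a curved set}
\label{subsec:curved}
The set $\cS$ is called \emph{curved} at $X_*\in\cS$ if it is a smooth embedded submanifold near $X_*$ and there is a smooth function $g$, vanishing on $\cS$ near $X_*$, such that $\ip G{\nabla^2g(X_*)G}\ne0$ for some $G\in T(X_*)$. This amounts to saying that the second fundamental form of $\cS$ at $X_*$ is not zero.

The set $\V$ is curved at every $X_*$ of rank $r$. Indeed, let $U\Sigma V^\top$ be a full singular value decomposition (SVD) of $X_*$, with singular vectors $u_i$ and $v_i$, and let $g(X)$ be the leading minor of order $r+1$ of $U^\top XV$. The matrix $G:=u_rv_{r+1}^\top+u_{r+1}v_r^\top$ is tangent, and $g(X_*+\alpha G)=-\alpha^2\prod_{i<r}\sigma_i(X_*)$.

\begin{lemma}
\label{lem:Z}
Let $\cS$ be curved at $X_*$. There is $Z\in T(X_*)$ of unit norm with the following property. For every $\nu>1$, if $X$ is close enough to $X_*$ and $(X,X+G)$ is a straight step, then
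\begin{equation}
\label{eq:Z}
|\ip ZG|\le\nu\norm{G-\ip ZGZ}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the quadratic form $Q(G):=\ip G{\nabla^2g(X_*)G}$ on $T(X_*)$. After multiplying $g$ by a nonzero constant, the eigenvalues of $Q$ lie in $[-1,1]$ and one of them is $1$. Let $Z$ be a corresponding unit eigenvector. If $G=xZ+W\in T(X_*)$ with $W\perp Z$, then $Q(G)\ge x^2-\norm W^2$.

Suppose that the property fails for some $\nu>1$. Then there are $X_k\to X_*$ and $G_k$ of unit norm that violate \eqref{eq:Z} and satisfy $X_k+\alpha G_k\in\cS$ for all small $\alpha\ge0$. For large $k$, it follows that $G_k\in T(X_k)$ and $\ip{G_k}{\nabla^2g(X_k)G_k}=0$. An accumulation point $G=xZ+W$ of $(G_k)$ thus lies in $T(X_*)$ and satisfies $Q(G)=0$. Hence $\nu\norm W\le|x|\le\norm W$, which forces $G=0$ and contradicts $\norm G=1$.
\end{proof}

A \emph{restricted tangent cone} with constant $\mu$ \cite[Definition~2.4]{OA24} assigns to every $X\in\cS$ a closed cone $C(X)\subseteq T(X)$ such that $X+C(X)\subseteq\cS$. The projections of any matrix onto $C(X)$ must be at least $\mu$ times as long as its projections onto $T(X)$. The set $\V$ has one with $\mu=1/\sqrt2$ \cite[(2.16)]{OA24}. By the next result, it is as favorable to retraction-free descent as a curved set can be.

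\begin{corollary}
\label{cor:cone}
A set that is curved at some point has no restricted tangent cone with $\mu>1/\sqrt2$.
\end{corollary}

\begin{proof}
Let $G$ be a projection of $Z$ onto $C(X_*)$. Since $C(X_*)$ is a cone, $\norm G^2=\ip ZG$. The step $(X_*,X_*+G)$ is straight, so \eqref{eq:Z} holds for all $\nu>1$, which gives $\ip ZG\le\norm G/\sqrt2$. Therefore $\mu\le\norm G\le1/\sqrt2$.
\end{proof}

\subsection{The lower bound}
\label{subsec:bound}
With $Z$ as in Lemma~\ref{lem:Z}, define
\begin{equation}
\label{eq:hard}
f(X):=\frac L2\norm{X-X_*}^2-\frac{L-\ell}2\ip Z{X-X_*}^2.
\end{equation}
This quadratic function attains its minimum $0$ at $X_*$, and its Hessian has the eigenvalues $\ell$ and $L$. In particular, $f\in\cF$ if $\cS=\V$. Lemma~\ref{lem:plane} reduces the study of its $\tau$-steps to two inequalities in the plane.

\begin{lemma}
\label{lem:plane}
Let $\nu>1$ and $\tau\ge0$. Set $K:=\kappa/\nu^2$, $\vartheta:=2\tau L/\nu^2$, and
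\[
x(X):=\ip Z{X-X_*},\qquad y(X):=\nu\norm{X-X_*-x(X)Z},
\]
so that \eqref{eq:hard} reads $f=\frac\ell2(x^2+Ky^2)$. There is $\delta>0$ such that the following holds for all $X\in\cS$ with $f(X)<\delta$. First, $\s(X)\ge\norm{\nabla f(X)}/\nu$. Second, if $(X,Y)$ is a $\tau$-step, then the coordinates $(x,y)$ of $X$ and $(x',y')$ of $Y$ satisfy
\begin{equation}
\label{eq:plane}
x'+y'\ge x-y,\qquad x'^2+Ky'^2\le x^2+(1-\vartheta)Ky^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $f(X)\ge\frac\ell2\norm{X-X_*}^2$, taking $\delta$ small confines $X$ to any given neighborhood of $X_*$. Write $X-X_*=xZ+W$ and $Y-X_*=x'Z+W'$. Then
\[
\nabla f(X)=L(X-X_*)-(L-\ell)xZ=\ell xZ+LW.
\]
As $X\to X_*$ in $\cS$, the components of $X-X_*$ and $Z$ orthogonal to $T(X)$ are $o(\norm{X-X_*})$ and $o(1)$, respectively. Since $\norm{\nabla f(X)}\ge\ell\norm{X-X_*}$, it follows that $\s(X)/\norm{\nabla f(X)}\to1$, which proves the first claim. Consequently,
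\[
\tau\s(X)^2\ge\tau L^2\norm W^2/\nu^2=\tfrac\ell2\vartheta Ky^2,
\]
which gives the second inequality in \eqref{eq:plane}. The first one follows from Lemma~\ref{lem:Z}, since $|x'-x|\le\nu\norm{W'-W}\le y+y'$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\cS$ be curved at $X_*$, let $f$ be given by \eqref{eq:hard}, and assume that $\Lambda:=4/(\tau L)\in[8,\sqrt\kappa]$. There is a relatively open set $\cU\subseteq\cS\setminus\{X_*\}$, with $X_*$ in its closure, such that every $\tau$-sequence with $X_0\in\cU$ satisfies, for all $i$,
\[
\norm{X_i-X_*}\ge\rho(\Lambda)^{i+1}\norm{X_0-X_*}.
\]
\end{theorem}

\begin{proof}
Let $t:=t(\Lambda)\in(0,\frac18]$ and $q:=(1-t)/(1+t)\ge\rho(\Lambda)>0$. For $\nu=1$, one has $K=\kappa$ and $\vartheta=8/\Lambda$, and \eqref{eq:t} gives $Kt\ge4$ and
\[
\frac{1+(1-\vartheta)Kt^2}{1+Kt^2}=1-4t<1-\frac{4t}{(1+t)^2}=q^2.
\]
By continuity, $\nu\in(1,\sqrt2]$ can be fixed so that
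\begin{equation}
\label{eq:balance}
Kt\ge1,\qquad\frac{1+(1-\vartheta)Kt^2}{(1-t)^2}\le\frac{1+Kt^2}{(1+t)^2}.
\end{equation}
Note that $\vartheta<1$. With $\delta$ from Lemma~\ref{lem:plane}, or any smaller positive number, let
\[
\cU:=\{X\in\cS\mid f(X)<\delta,\ y(X)<t\,x(X)\}.
\]
This set is relatively open. It contains $c(\alpha)$ for all small $\alpha>0$ if $c$ is a smooth curve in $\cS$ with $c(0)=X_*$ and $c'(0)=Z$.

The main point is that the cone $\{x>0,\ y\le tx\}$ cannot be left. Consider a $\tau$-step from a point of this cone at which $f<\delta$. By \eqref{eq:plane}, $x'+y'\ge x-y>0$. Set $z:=y'/(x'+y')$ and $z_*:=t/(1+t)$. Using \eqref{eq:plane}, then $0\le y/x\le t$, and then \eqref{eq:balance} yields
\[
(1-z)^2+Kz^2=\frac{x'^2+Ky'^2}{(x'+y')^2}\le\frac{x^2+(1-\vartheta)Ky^2}{(x-y)^2}\le\frac{1+(1-\vartheta)Kt^2}{(1-t)^2}\le(1-z_*)^2+Kz_*^2.
\]
The function $z\mapsto(1-z)^2+Kz^2$ is strictly increasing on $[1/(K+1),\infty)$. This interval contains $z_*$ because $Kt\ge1$. Hence $z\le z_*$. It follows that $x'>0$, $y'\le tx'$, and
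\[
x'-y'=(1-2z)(x'+y')\ge q\,(x-y).
\]

Since $f$ does not increase along a $\tau$-sequence, this applies to all its steps by induction. Writing $(x_i,y_i)$ for the coordinates of $X_i$, one obtains
\[
\norm{X_i-X_*}\ge x_i-y_i\ge q^i(x_0-y_0)\ge q^{i+1}(x_0+y_0)\ge q^{i+1}\norm{X_0-X_*}.\qedhere
\]
\end{proof}

On $\V$, infinite $\tau$-sequences exist from every point if $\Lambda\ge16$, because an RFD step of size $1/L$ lowers \eqref{eq:hard} by at least $\s(X)^2/(4L)$. Some restriction on $X_0$ is unavoidable, since $X_*$ can be reached in one step from $X_*+T_1(X_*)$.

Neither condition in \eqref{eq:step} is an obstacle on its own. Near $X_*$, a Newton step followed by a retraction lowers $f$ by at least $(\frac1{2L}-o(1))\s(X)^2$, so it satisfies the inequality for every $\Lambda>8$. On the other hand, \eqref{eq:two} realizes any tangent step, up to a second-order term, by two straight steps, the first of which may increase $f$.

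\subsection{Consequences for ERFDR}
\label{subsec:ERFDR}
Corollary~\ref{cor:ERFDR} holds however the directions and the initial step sizes are selected. It does not involve $\overline\alpha$, so it is not caused by a cap on the length of the steps. Its second part shows that the order of the bound in \cite[Theorem~4.3]{OA24} is optimal for every member of the class whose thresholds are bounded.

\begin{corollary}
\label{cor:ERFDR}
Fix the parameters of ERFDR, define $\tau$ by \eqref{eq:tauERFD}, and let $\Lambda:=4/(\tau L)$. Let $X_*$ have rank $r$, let $\overline\Delta<\sigma_r(X_*)$, let $\kappa\ge\Lambda^2$, and let $f$ be given by \eqref{eq:hard}. There is a nonempty relatively open set $\cU\subseteq\V\setminus\{X_*\}$ such that every sequence generated by ERFDR with $X_0\in\cU$ and all $\Delta_i\le\overline\Delta$ satisfies
\[
\norm{X_i-X_*}\ge(1-2\Lambda/\kappa)^{i+1}\norm{X_0-X_*}\qquad\text{for all }i\in\N.
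\]
If, moreover, $\kappa=4\Lambda(k+1)$ with $k\in\N$, then
\[
\min_{i\in\{0,\dots,k\}}\s(X_i)^2\ge\frac{L\,(f(X_0)-f(X_*))}{32\Lambda(k+1)}.
\]
\end{corollary}

\begin{proof}
The ranges of the parameters give $\tau<1/(4L)$, so $\Lambda>16$. In the proof of Theorem~\ref{thm:lower}, take $\delta$ so small that $f(X)<\delta$ implies $\sigma_r(X)>\overline\Delta$. By Proposition~\ref{prop:ERFDR}, the sequence is a $\tau$-sequence, and the first bound follows from $\rho(\Lambda)\ge1-2\Lambda/\kappa$. By Lemma~\ref{lem:plane}, $\s(X_i)\ge\ell\norm{X_i-X_*}/\sqrt2>0$, so the algorithm never stops.

If $\kappa=4\Lambda(k+1)$ and $i\le k$, Bernoulli's inequality gives $\norm{X_i-X_*}\ge\frac12\norm{X_0-X_*}$. Furthermore, $f(X_0)\le\frac\ell2(1+\kappa t^2)x_0^2\le\ell\norm{X_0-X_*}^2$ by \eqref{eq:t}. Hence $\s(X_i)^2\ge\ell f(X_0)/8$.
\end{proof}

\section{The dogleg direction}
\label{sec:dogleg}
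From now on, $\cS=\V$. This section defines the direction used by DRFDR (Definition~\ref{def:dogleg}) and analyzes it on a quadratic model (Proposition~\ref{prop:model}).

Let $X$ have rank $r$ and assume that $H:=\Hess f(X)$ is positive definite. Write $T$, $T_1$, $T_2$ for $T(X)$, $T_1(X)$, $T_2(X)$. Equip $T$ with the second inner product $\ip AB_H:=\ip A{HB}$ and its norm $\hn\cdot$. Let $P_j$ be the projection of $T$ onto $T_j$ that is orthogonal for this inner product. If $E=H^{-1}\grad f(X)$, then $\s(X)=\norm{HE}$, and the quadratic model of $f$ at $X$ is $G\mapsto\frac12\hn{E+G}^2$, up to a constant.

Two steps in $T_j$ are natural. The step $-P_jE$ minimizes the model on $T_j$. The step $-\Pi_jE$ may increase the model, but by \eqref{eq:perp} it leaves a residual in the other subspace, which one more step can remove. The dogleg direction moves from the first towards the second as far as a prescribed decrease of the model allows.

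\begin{definition}
\label{def:dogleg}
Let $\ttau\ge0$ and $E\in T$. Choose $j\in\{1,2\}$ that maximizes $\hn{P_jE}$, and set
\[
D:=P_jE-\Pi_jE,\qquad w:=\sqrt{\max\{0,\ \hn{P_jE}^2-2\ttau\norm{HE}^2\}},\qquad\lambda:=\min\{1,\ w/\hn D\},
\]
with $\lambda:=1$ if $D=0$. Let $G:=-P_jE+\lambda D\in T_j$. The matrix $E^+:=E+G$ is called a \emph{successor} of $E$ with parameter $\ttau$. If $E=H^{-1}\grad f(X)$, then $G$ is called a \emph{dogleg direction} at $X$, and the straight step $(X,X+G)$ is called a \emph{dogleg step}.
\end{definition}

In the rest of this section, $f\in\cF$ and $X=X_*$, so the eigenvalues of $H$ lie in $[\ell,L]$. A \emph{model sequence} is a sequence in $T$ in which each term is a successor of the previous one. Progress is measured by the distance to $T_1\cup T_2$. Define
\[
h(E):=\min_{j\in\{1,2\}}\hn{E-P_jE},\qquad p(E):=\max_{j\in\{1,2\}}\hn{P_jE},
\]
so that $h(E)^2+p(E)^2=\hn E^2$.

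\begin{lemma}
\label{lem:basic}
For every $\ttau\ge0$, every $E\in T$, and every successor $E^+$ of $E$:
\begin{enumerate}
\item[(a)] $p(E)\ge\sin\varphi\,\hn E$;
\item[(b)] $\frac12\hn{E^+}^2\le\frac12\hn E^2-\min\{\ttau,\frac1{4L}\}\norm{HE}^2$;
\item[(c)] $h(E^+)\le h(E)$ and $\hn{E^+}\le h(E)/\sin2\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h:=h(E)$ and $p:=p(E)$.

(a) Let $F_1:=\Pi_1E\in T_1$ and $F_2:=E-F_1$, which lies in $T_2$ by \eqref{eq:perp}. Then
\[
\hn E^2=\ip E{F_1}_H+\ip E{F_2}_H\le p\,(\hn{F_1}+\hn{F_2}).
\]
Since $\ip{F_1}{F_2}=0$, Proposition~\ref{prop:wielandt} gives
\[
\hn E^2\ge\hn{F_1}^2+\hn{F_2}^2-2\cos2\varphi\,\hn{F_1}\hn{F_2}\ge\sin^2\varphi\,(\hn{F_1}+\hn{F_2})^2.
\]
These two inequalities imply (a).

(b) Let $F\in T$, $i\in\{1,2\}$, and $W:=\Pi_iHF\in T_i$. Then $\norm W^2=\ip WF_H=\ip W{P_iF}_H\le\sqrt L\norm W\hn{P_iF}$, that is,
\begin{equation}
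\label{eq:block}
\norm{\Pi_iHF}\le\sqrt L\,\hn{P_iF}.
\end{equation}
Together with \eqref{eq:perp}, this gives
\begin{equation}
\label{eq:grad}
\norm{HE}^2\le\norm{\Pi_1HE}^2+\norm{\Pi_2HE}^2\le2Lp^2.
\end{equation}
Let $A:=E-P_jE$. Then $\hn A=h$, $E^+=A+\lambda D$, and $\ip AD_H=0$. Therefore
\[
\hn E^2-\hn{E^+}^2=p^2-\lambda^2\hn D^2\ge p^2-w^2=\min\{p^2,\,2\ttau\norm{HE}^2\},
\]
and (b) follows from \eqref{eq:grad}.

(c) The first inequality holds because $E^+-P_jE^+=A$. Let $B:=A+D=E-\Pi_jE$. Since $\ip BD=0$, Proposition~\ref{prop:wielandt} gives $\hn D^2=\ip BD_H\le\cos2\varphi\,\hn B\hn D$. As $\hn B^2=h^2+\hn D^2$, it follows that
\begin{equation}
\label{eq:DB}
\hn D\le h/\tan2\varphi,\qquad\hn B\le h/\sin2\varphi.
\end{equation}
Finally, $\hn{E^+}\le\hn B$ because $\lambda\in[0,1]$.
\end{proof}

By (c), a model sequence vanishes one step after $h$ does. Lemma~\ref{lem:angle} describes what happens before, in terms of the ratio $\xi(E):=p(E)/h(E)$. By (a), this ratio is at least $\tan\varphi$.

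\begin{lemma}
\label{lem:angle}
Let $E^+$ be a successor of $E$ such that $h(E^+)>0$, and let $\xi:=\xi(E)$.
\begin{enumerate}
\item[(a)] If $\ttau=0$, then $\hn{E^+}=\hn E$ and $h(E^+)\le h(E)\cos2\varphi-p(E)\sin2\varphi$.
\item[(b)] If $\theta:=2\ttau L\in(0,\frac12)$, let $a:=\sqrt{1-2\theta}\,\tan2\varphi$ and $b:=\sqrt{(1-2\theta)/(1-\theta)}$. Then $a\xi<1$ and
\[
h(E^+)\le(1-a\xi)\,h(E),\qquad\sqrt{1+\xi(E^+)^2}\ge\Phi(\xi):=\frac{\sqrt{1+b^2\xi^2}}{1-a\xi}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(c), $h(E)>0$. By homogeneity, assume that $h(E)=1$, so that $p(E)=\xi$. Keep the notation of the preceding proof, let $k$ be the index other than $j$, and set $\eta:=\hn{P_kA}$. One has $E^+=(1-\lambda)A+\lambda B$, and $B\in T_k$ by \eqref{eq:perp}. Thus
\begin{equation}
\label{eq:hplus}
0<h(E^+)\le\hn{E^+-P_kE^+}=(1-\lambda)\sqrt{1-\eta^2}.
\end{equation}
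In particular, $\lambda<1$, so that $\lambda\hn D=w$. With \eqref{eq:DB}, this gives
\begin{equation}
\label{eq:lambda}
\hn{E^+}^2=1+w^2,\qquad\lambda\ge w\tan2\varphi.
\end{equation}

(a) Here $w=\xi$, which gives the equality. Since $B\in T_k$, \eqref{eq:DB} yields $\eta\ge\ip AB_H/\hn B=1/\hn B\ge\sin2\varphi$. Hence $h(E^+)\le(1-\xi\tan2\varphi)\cos2\varphi$.

(b) By \eqref{eq:grad}, $w^2\ge(1-2\theta)\xi^2$, so $a\xi\le\lambda<1$. The bound on $h(E^+)$ then follows from \eqref{eq:hplus}. The last claim needs a finer estimate of $w$. Since $A$ is $H$-orthogonal to $T_j$, the matrix $HA$ lies in $T\cap T_j^\perp\subseteq T_k$. Thus $\norm{HA}\le\sqrt L\,\eta$ by \eqref{eq:block}, and
\[
\norm{HE}\le\norm{HP_jE}+\norm{HA}\le\sqrt L\,(\xi+\eta).
\]
By the Cauchy--Schwarz inequality, $(\xi+\eta)^2\le\xi^2/(1-\theta)+\eta^2/\theta$. Therefore $w^2\ge\xi^2-\theta(\xi+\eta)^2\ge b^2\xi^2-\eta^2$, and so $1+w^2\ge(1-\eta^2)(1+b^2\xi^2)$. With \eqref{eq:hplus} and \eqref{eq:lambda},
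\[
1+\xi(E^+)^2=\frac{\hn{E^+}^2}{h(E^+)^2}\ge\frac{1+b^2\xi^2}{(1-\lambda)^2}\ge\Phi(\xi)^2.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:model}
Assume that $\ttau>0$ and $\tL:=4/(\ttau L)>32$. There are $N\in\N$ and $C>0$, depending only on $\kappa$ and $\tL$, such that every model sequence $(E_i)_{i\in\N}$ with parameter $\ttau$ has the following properties.
\begin{enumerate}
\item If $\tL\ge\sqrt\kappa+24$, then $E_N=0$.
\item If $\tL<\sqrt\kappa+24$, then $\hn{E_i}\le C\rho(\tL-32)^i\hn{E_0}$ for all $i\in\N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:angle}(b) applies with $\theta=8/\tL<\frac14$. Define
\[
d(\xi):=a\xi-\frac{(1-b)\xi^2}{1+\xi^2}=\frac{(1-b)\xi}2\left(\frac{2a}{1-b}-\frac{2\xi}{1+\xi^2}\right).
\]
By concavity of the square root, $\sqrt{(1+b^2\xi^2)/(1+\xi^2)}\ge(1+b\xi^2)/(1+\xi^2)=1-a\xi+d(\xi)$. Hence
\begin{equation}
\label{eq:growth}
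\Phi(\xi)\ge(1+d(\xi))\sqrt{1+\xi^2}\qquad\text{if }0<\xi<1/a\text{ and }d(\xi)\ge0.
\end{equation}
Since $1-b^2=\theta/(1-\theta)$, $1+b\ge2\sqrt{1-2\theta}$, and $\tan2\varphi>2/\sqrt\kappa$,
\begin{equation}
\label{eq:ab}
\frac{2a}{1-b}=\frac{2a(1+b)(1-\theta)}\theta>\frac{8(1-2\theta)(1-\theta)}{\theta\sqrt\kappa}\ge\frac{\tL-24}{\sqrt\kappa}.
\end{equation}
Write $\xi_i:=\xi(E_i)$ when $h(E_i)>0$. As long as $h(E_{i+1})>0$, one has $\xi_i\in[\tan\varphi,1/a)$ and $\sqrt{1+\xi_{i+1}^2}\ge\Phi(\xi_i)$.

Assume first that $\tL\ge\sqrt\kappa+24$. By \eqref{eq:ab}, $d$ is positive on $(0,\infty)$, hence at least some $d_0>0$ on $[\tan\varphi,1/a]$. If $h(E_{i+1})>0$, then \eqref{eq:growth} gives $(1+d_0)^i\le\sqrt{1+\xi_i^2}\le\sqrt{1+a^{-2}}$. Thus $h(E_i)$ vanishes after a bounded number of steps, and $E_i$ vanishes one step later.

Assume now that $\tL<\sqrt\kappa+24$, and let $\xi_*:=\sqrt\kappa\,t(\tL-24)$. By \eqref{eq:t}, $\xi_*\le1$ and $2\xi_*/(1+\xi_*^2)=(\tL-24)/\sqrt\kappa$. By \eqref{eq:ab}, $d$ is therefore positive on $(0,\xi_*]$. Suppose that $h(E_{i+1})>0$. If $\xi_i<\xi_*$, then \eqref{eq:growth} shows that $\sqrt{1+\xi_i^2}$ grows by a factor bounded away from $1$. If $\xi_i\ge\xi_*$, then $\xi_{i+1}\ge\xi_*$, because $\Phi$ is increasing on $[0,1/a)$ and $\Phi(\xi_*)\ge\sqrt{1+\xi_*^2}$. Hence there is $i_0$, depending only on $\kappa$ and $\tL$, such that for all $i\ge i_0$ either $h(E_{i+1})=0$ or $h(E_{i+1})\le(1-a\xi_*)h(E_i)$.

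It remains to estimate $a\xi_*$. The ratio $t(\Lambda)/\Lambda$ is increasing, and
\[
(1-16/\tL)(\tL-24)^2-(\tL-32)^2=320-9216/\tL>0.
\]
Consequently,
\[
a\xi_*\ge2\sqrt{1-16/\tL}\;t(\tL-24)\ge2t(\tL-32).
\]
Here $\kappa>64$, so $\rho(\tL-32)>0$ by \eqref{eq:t}. Thus $h(E_{i+1})\le\rho(\tL-32)h(E_i)$ for all $i\ge i_0$, and Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\section{The DRFDR algorithm and its convergence analysis}
\label{sec:DRFDR}
The DRFDR map (Algorithm~\ref{algo:DRFDR}) tries a dogleg step when its input is far from the matrices of lower rank. If the step is not defined or is rejected, it calls the CRFDR map. The DRFDR algorithm iterates this map from a point $X_0\in\V$.

\begin{algorithm}[ht]
\caption{DRFDR map on $\V$}
\label{algo:DRFDR}
\begin{algorithmic}[1]
\Require $f$ twice continuously differentiable, $0<\tau<\ttau$, and the parameters of the CRFDR map, including $\Delta>0$.
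\Input $X\in\V$.
\Output a point of $\V$.
\If{$\sigma_r(X)>\Delta$ and $\Hess f(X)$ is positive definite}
\State Compute a dogleg direction $G$ at $X$ with parameter $\ttau$;
\If{$f(X+G)\le f(X)-\tau\s(X)^2$}
\State Return $X+G$.
\EndIf
\EndIf
\State Return an output of the CRFDR map for the input $X$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
The global guarantee of CRFDR is preserved.

\begin{theorem}
\label{thm:global}
Every accumulation point of a sequence generated by DRFDR is B-stationary for \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $\underline X$ be an accumulation point. As $(f(X_i))$ is nonincreasing, it converges to $f(\underline X)$. Suppose that $\s(\underline X)>0$. By Proposition~\ref{prop:ERFDR}, the CRFDR map lowers $f$ by at least a fixed positive amount on a neighborhood of $\underline X$. If $\rank\underline X<r$, then $\sigma_r\le\Delta$ near $\underline X$, and no dogleg step is tried there. If $\rank\underline X=r$, then $\s$ is continuous at $\underline X$, so an accepted dogleg step near $\underline X$ lowers $f$ by at least $\tau\s(\underline X)^2/2$. In both cases, infinitely many iterations lower $f$ by at least a fixed positive amount, a contradiction.
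\end{proof}

The local analysis is based on Lemma~\ref{lem:transfer}, which states that dogleg steps near $X_*$, once magnified, follow the model of Section~\ref{sec:dogleg}.

\begin{lemma}
\label{lem:transfer}
Let $f\in\cF$, $X_k\in\V$, $0<\varepsilon_k\to0$, and $(X_k-X_*)/\varepsilon_k\to E$. Let $G_k$ be a dogleg direction at $X_k$ with parameter $\ttau_k$, where $\ttau_k\to\ttau$. Then a subsequence of $((X_k+G_k-X_*)/\varepsilon_k)$ converges to a successor of $E$ at $X_*$ with parameter $\ttau$.
\end{lemma}

\begin{proof}
Near $X_*$, the Riemannian Hessian is positive definite, and it depends continuously on the point, as do $\Pi_j$ and $P_j$. By \eqref{eq:taylor}, $E_k:=\varepsilon_k^{-1}(\Hess f(X_k))^{-1}\grad f(X_k)\to E$. Pass to a subsequence along which the chosen index $j$ is constant. By continuity, $j$ is also an admissible choice for $E$ at $X_*$.

For fixed $j$, the matrix $G$ of Definition~\ref{def:dogleg} is positively homogeneous in $E$. It is also continuous in $(X,E,\ttau)$: the quantities $D$ and $w$ are continuous, and so is $\lambda D$, including where $D=0$ because $0\le\lambda\le1$. Therefore $G_k/\varepsilon_k$ converges to the matrix $G$ associated with $(X_*,E,\ttau)$ and $j$.
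\end{proof}

\begin{corollary}
\label{cor:accept}
Let $f\in\cF$ and $0\le\tau<\min\{\ttau,\frac1{4L}\}$. On some neighborhood of $X_*$ in $\V$, dogleg steps $(X,X+G)$ with parameter $\ttau$ are defined, are $\tau$-steps, and satisfy $\norm{X+G-X_*}\le2\sqrt\kappa\norm{X-X_*}$.
\end{corollary}

\begin{proof}
At $X_*$, one has $G=0$. Suppose that one of the last two claims fails along a sequence $X_k\to X_*$. Set $\varepsilon_k:=\norm{X_k-X_*}$. After extraction, $(X_k-X_*)/\varepsilon_k\to E$ with $\norm E=1$, and Lemma~\ref{lem:transfer} provides a successor $E^+$. By \eqref{eq:taylor} and Lemma~\ref{lem:basic}(b), with $H=H_*$,
\[
\frac{f(X_k)-f(X_k+G_k)}{\s(X_k)^2}\to\frac{\hn E^2-\hn{E^+}^2}{2\norm{HE}^2}>\tau,\qquad\frac{\norm{X_k+G_k-X_*}}{\varepsilon_k}\to\norm{E^+}\le\sqrt\kappa.
\]
Hence both claims hold for large $k$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:local}
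Let $f\in\cF$, and assume that $\sigma_r(X_*)>\Delta$ and $\tL:=4/(\ttau L)>32$. Every sequence generated by DRFDR from a point close enough to $X_*$ is a $\tau$-sequence and converges to $X_*$. Moreover, the following hold.
\begin{enumerate}
\item If $\tL\ge\sqrt\kappa+24$, then $\norm{X_{i+N}-X_*}=o(\norm{X_i-X_*})$ for some $N$ depending only on $\kappa$ and $\tL$. In particular, $\norm{X_i-X_*}^{1/i}\to0$.
\item If $\tL<\sqrt\kappa+24$, then $\limsup_{i\to\infty}\norm{X_i-X_*}^{1/i}\le\rho(\tL-32)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cV$ be a neighborhood as in Corollary~\ref{cor:accept} on which $\sigma_r>\Delta$. On $\cV$, the DRFDR map always takes a dogleg step. For $N\ge1$, let $\Gamma_N$ be the supremum of $\norm{E_N}$ over the model sequences with parameter $\ttau$ and $\norm{E_0}=1$. By Proposition~\ref{prop:model}, $\Gamma_N=0$ for some $N$ in the first case, and $\Gamma_N\le C\sqrt\kappa\,\rho(\tL-32)^N$ for all $N$ in the second.

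Fix $N\ge1$ and $\zeta>0$. If $X_0$ is close enough to $X_*$, then $X_0,\dots,X_N\in\cV$ by Corollary~\ref{cor:accept}, and
\begin{equation}
\label{eq:Nsteps}
\norm{X_N-X_*}\le(\Gamma_N+\zeta)\norm{X_0-X_*}.
\end{equation}
Indeed, suppose that \eqref{eq:Nsteps} fails for initial points $X_0^k\to X_*$. Applying Lemma~\ref{lem:transfer} $N$ times, with $\varepsilon_k:=\norm{X_0^k-X_*}$, then produces a model sequence with $\norm{E_0}=1$ and $\norm{E_N}\ge\Gamma_N+\zeta$, which is impossible.

Choose $N$ and $\zeta$ with $\Gamma_N+\zeta<1$. Then \eqref{eq:Nsteps} can be iterated, and Corollary~\ref{cor:accept} controls the intermediate iterates. Thus the sequence remains in $\cV$ and converges to $X_*$. Now \eqref{eq:Nsteps} applies to its tails for every $N$ and $\zeta$, which gives $\norm{X_{i+N}-X_*}\le(\Gamma_N+o(1))\norm{X_i-X_*}$. In particular, $\limsup_i\norm{X_i-X_*}^{1/i}\le\Gamma_N^{1/N}$ for all $N$. Both statements follow.
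\end{proof}

Given $\tau$ with $\Lambda=4/(\tau L)>33$, choosing $\ttau$ so that $\tL=\Lambda-1$ gives the result announced in Section~\ref{sec:intro}. For $\kappa\ge\Lambda^2$, the best worst-case convergence factor of $\tau$-sequences thus lies between $\rho(\Lambda)$ and $\rho(\Lambda-33)$. These bounds are asymptotically equal, uniformly in $\kappa\ge\Lambda^2$, since \eqref{eq:rho} gives
\[
1\le\frac{1-\rho(\Lambda)}{1-\rho(\Lambda-33)}\le\frac\Lambda{\Lambda-33}\left(1+\sqrt{66/\Lambda}\right)\to1\qquad\text{as }\Lambda\to\infty.
\]

\subsection{On the computational cost}
A dogleg direction requires the solution of the Newton equation on $T(X)$ and of its restrictions to $T_1(X)$ and $T_2(X)$, which have dimensions $rn$ and $rm$. As in CRFDR, the iterates can be kept in factored form using only SVDs of matrices with at most $r$ rows or columns. The method does not use $L$ or $\kappa$. Its role here is to show that Theorem~\ref{thm:lower} is sharp for $\tau$-sequences; it is not claimed to outperform Newton's method with a retraction.

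\section{The exact worst case without sufficient decrease}
\label{sec:exact}
The threshold of Theorem~\ref{thm:lower} can always be passed by taking $\tau$ small. This section shows that straight steps have a cost even for $\tau=0$, and computes that cost exactly. For $f\in\cF$ and $N\ge1$, define
\[
\gamma_N(f):=\limsup_{\substack{X_0\to X_*\\X_0\in\V\setminus\{X_*\}}}\ \inf\left\{\frac{f(X_N)-f(X_*)}{f(X_0)-f(X_*)}\ \middle|\ (X_0,\dots,X_N)\text{ is a $0$-sequence}\right\}.
\]
For one Newton step with a retraction, the corresponding quantity is zero.

\begin{lemma}
\label{lem:grover}
Let $K\ge1$ and $\phi:=\arctan(1/\sqrt K)$. For $i\in\{0,\dots,N\}$, let $(x_i,\sqrt Ky_i)=R_i(\cos\psi_i,\sin\psi_i)$ with $R_i\ge0$ and $\psi_i\in[0,\pi]$. Assume that $x_{i+1}+y_{i+1}\ge x_i-y_i$ and $R_{i+1}\le R_i$ for all $i<N$. If $\psi_0+(2N-1)\phi\le\pi/2$, then $R_N\ge R_0\cos(\psi_0+(2N-1)\phi)$.
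\end{lemma}

\begin{proof}
Observe that $(x_i\pm y_i)\cos\phi=R_i\cos(\psi_i\mp\phi)$, and let $\omega_i:=\psi_0+(2i+1)\phi$. The inequality $R_i\cos(\psi_i+\phi)\ge R_0\cos\omega_i$ holds for $i=0$. If it holds for some $i<N$, then
\begin{equation}
\label{eq:grover}
R_{i+1}\cos(\psi_{i+1}-\phi)\ge R_0\cos\omega_i\ge0.
\end{equation}
Since $R_{i+1}\le R_0$, this implies $R_{i+1}\sin(\psi_{i+1}-\phi)\le R_0\sin\omega_i$. As $2\phi\in(0,\pi/2]$, the addition formula for the cosine gives $R_{i+1}\cos(\psi_{i+1}+\phi)\ge R_0\cos\omega_{i+1}$. By induction, \eqref{eq:grover} holds for $i=N-1$, which proves the claim.
\end{proof}

\begin{theorem}
\label{thm:exact}
For every $X_*$ of rank $r$ and every $N\ge1$,
\[
\max_{f\in\cF}\gamma_N(f)=\cos^2\big(\min\{(2N-1)\varphi,\pi/2\}\big).
\]
In particular, $\gamma_N$ vanishes on all of $\cF$ if and only if $N\ge\frac\pi{4\varphi}+\frac12$, a number asymptotic to $\frac\pi4\sqrt\kappa$ as $\kappa\to\infty$.
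\end{theorem}

\begin{proof}
For the lower bound, let $f$ be given by \eqref{eq:hard}. Since $\gamma_N(f)\ge0$, assume that $(2N-1)\varphi<\pi/2$. Take $\nu>1$ so close to $1$ that $K=\kappa/\nu^2\ge1$ and $\phi=\arctan(1/\sqrt K)$ satisfies $(2N-1)\phi<\pi/2$. By Lemma~\ref{lem:plane} with $\tau=0$, every $0$-sequence starting near $X_*$ satisfies the recursive assumptions of Lemma~\ref{lem:grover}, with $f(X_i)=\frac\ell2R_i^2$. If $X_0\to X_*$ along a curve issued from $X_*$ with velocity $Z$, then $\psi_0\to0$. Hence $\gamma_N(f)\ge\cos^2((2N-1)\phi)$, and it remains to let $\nu\to1$.

For the upper bound, consider first a model sequence $E_0,\dots,E_{N-1}$ with parameter $0$ and $E_0\ne0$. While $h(E_i)>0$, define $\chi_i\in[0,\pi/2)$ by $h(E_i)=\hn{E_i}\cos\chi_i$. Lemma~\ref{lem:basic}(a) gives $\chi_0\ge\varphi$. If $h(E_{i+1})>0$, Lemma~\ref{lem:angle}(a) gives $\hn{E_{i+1}}=\hn{E_i}$ and $\chi_{i+1}\ge\chi_i+2\varphi$. Therefore
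\begin{equation}
\label{eq:modelzero}
h(E_{N-1})\le\hn{E_0}\cos\big(\min\{(2N-1)\varphi,\pi/2\}\big).
\end{equation}
Let $E_N$ be a successor of $E_{N-1}$ with parameter $1/\ell$. Since $\norm{HE}^2\ge\ell\hn E^2$ for all $E\in T$, this last step has $w=0$, and so $\hn{E_N}=h(E_{N-1})$.

Now let $f\in\cF$, and let $X_0^k\to X_*$ realize the upper limit that defines $\gamma_N(f)$. From $X_0^k$, take $N-1$ dogleg steps with parameter $1/k$ and then one with parameter $1/\ell$. By Corollary~\ref{cor:accept}, these are $0$-steps once $(X_0^k)$ has been replaced with a subsequence that converges fast enough. Apply Lemma~\ref{lem:transfer} $N$ times with $\varepsilon_k:=\norm{X_0^k-X_*}$. Along a subsequence, $(X_i^k-X_*)/\varepsilon_k\to E_i$, where $E_0,\dots,E_N$ are as in the preceding paragraph. By \eqref{eq:taylor}, $\gamma_N(f)\le\hn{E_N}^2/\hn{E_0}^2$, and \eqref{eq:modelzero} concludes the proof.
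\end{proof}

The proof of the lower bound applies without change to every curved set. On $\V$, the worst case is also attained by the most familiar instance of \eqref{eq:problem}.

\begin{proposition}
\label{prop:EY}
Let $M\in\R^{m\times n}$ satisfy $\omega:=\sigma_{r+1}(M)/\sigma_r(M)\in(0,1)$. Let $f(X):=\frac12\norm{X-M}^2$, and let $X_*$ be the truncated SVD of rank $r$ of $M$. Then $f\in\cF$ with $\ell=1-\omega$ and $L=1+\omega$, so that $\cos2\varphi=\omega$, and $f$ attains the maximum in Theorem~\ref{thm:exact} for every $N$.
\end{proposition}

\begin{proof}
Since $M-X_*$ is orthogonal to $T(X_*)$, one has $\grad f(X_*)=0$. Write $H:=H_*$. For $G\in T(X_*)$, let $G_1:=\Pi_1G$ and $G_2:=G-G_1$. By \eqref{eq:two}, the curve $\alpha\mapsto X_*+\alpha G+\alpha^2G_2X_*^\dagger G_1$ lies in $\V$. Expanding $f$ along it gives
\[
\ip G{HG}=\norm G^2-2\ip{M-X_*}{G_2X_*^\dagger G_1}.
\]
The last term has absolute value at most $2\omega\norm{G_1}\norm{G_2}\le\omega\norm G^2$, so $f\in\cF$. With $u_i$ and $v_i$ the singular vectors of $M$, the unit matrix $Z:=(u_rv_{r+1}^\top+u_{r+1}v_r^\top)/\sqrt2$ satisfies $\ip Z{HZ}=\ell$. Hence $HZ=\ell Z$.

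Assume that $(2N-1)\varphi<\pi/2$, the other case being clear from $\gamma_N(f)\ge0$. Take $X_0^k\in\V$ and $0<\varepsilon_k\to0$ with $(X_0^k-X_*)/\varepsilon_k\to Z$, and consider arbitrary $0$-sequences $(X_0^k,\dots,X_N^k)$. The function $f$ is coercive, $X_*$ is its unique minimizer on $\V$, and $H$ is positive definite. Thus $X_i^k-X_*=O(\varepsilon_k)$. After extraction, $(X_i^k-X_*)/\varepsilon_k\to E_i$, and $\hn{E_{i+1}}\le\hn{E_i}$ by \eqref{eq:taylor}.

Minors that vanish on a segment vanish on the line that contains it. Passing to the limit, $G:=E_{i+1}-E_i$ satisfies $X_*+\R G\subseteq\V$. Expanding $f$ along this line gives $\hn G=\norm G$. Write $G=xZ+W$ with $W\perp Z$. Then $x^2+\norm W^2=\ell x^2+\hn W^2$, that is, $\hn W^2=\omega x^2+\norm W^2$. As $\hn W^2\le(1+\omega)\norm W^2$, it follows that $x^2\le\norm W^2$, and then that $\hn W^2\ge Lx^2$.

Consequently, $x_i:=\ip Z{E_i}$ and $y_i:=\hn{E_i-x_iZ}/\sqrt L$ satisfy $|x_{i+1}-x_i|\le y_i+y_{i+1}$, and $\hn{E_i}^2=\ell(x_i^2+\kappa y_i^2)$. Lemma~\ref{lem:grover}, with $K=\kappa$ and $\psi_0=0$, gives $\hn{E_N}\ge\hn{E_0}\cos((2N-1)\varphi)$. By \eqref{eq:taylor}, $\gamma_N(f)\ge\cos^2((2N-1)\varphi)$.
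\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The speed of retraction-free descent is limited by the geometry of the feasible set, whatever information the method uses. Under the sufficient-decrease inequality \eqref{eq:step}, superlinear convergence becomes attainable in the worst case when $4/(\tau L)$ passes $\sqrt\kappa$, up to an additive absolute constant. Below that threshold, the optimal convergence factor is given by \eqref{eq:rho}, up to a bounded shift in $\Lambda$ (Theorems~\ref{thm:lower} and~\ref{thm:local}). The lower bound covers the ERFDR class (Corollary~\ref{cor:ERFDR}), and the method that matches it retains B-stationarity of its accumulation points (Theorem~\ref{thm:global}). If the cost is merely required not to increase, one Newton step is worth $\lceil\frac\pi{4\varphi}+\frac12\rceil$ straight steps in the worst case (Theorem~\ref{thm:exact}).

Two questions are left open. The upper bounds rely on the splitting of the tangent space into two subspaces of straight directions, and the optimal rates for tensor formats, where more subspaces are needed, are not determined here. It would also be useful to know whether the factor \eqref{eq:rho} can be approached with one gradient evaluation per step.

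\begin{thebibliography}{99}
\bibitem{AAM} P.-A. Absil, L. Amodei, and G. Meyer, \emph{Two Newton methods on the manifold of fixed-rank matrices endowed with Riemannian quotient geometries}, Comput. Statist., 29 (2014), pp.~569--590.
\bibitem{AMS} P.-A. Absil, R. Mahony, and R. Sepulchre, \emph{Optimization Algorithms on Matrix Manifolds}, Princeton University Press, 2008.
\bibitem{ASS} Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, \emph{On lower and upper bounds for smooth and strongly convex optimization problems}, arXiv:1503.06833, 2015.
\bibitem{Grover} L. K. Grover, \emph{A fast quantum mechanical algorithm for database search}, in Proceedings of the 28th Annual ACM Symposium on Theory of Computing, 1996, pp.~212--219.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{LKB} E. Levin, J. Kileel, and N. Boumal, \emph{Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy}, Math. Program., 199 (2023), pp.~831--864.
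\bibitem{Nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.
\bibitem{OA23} G. Olikier and P.-A. Absil, \emph{An apocalypse-free first-order low-rank optimization algorithm with at most one rank reduction attempt per iteration}, SIAM J. Matrix Anal. Appl., 44 (2023), pp.~1421--1435.
\bibitem{OA24} G. Olikier and P.-A. Absil, \emph{Computing Bouligand stationary points efficiently in low-rank optimization}, arXiv:2409.12298, 2024.
\bibitem{OUV} G. Olikier, A. Uschmajew, and B. Vandereycken, \emph{Gauss--Southwell type descent methods for low-rank matrix optimization}, arXiv:2306.00897, 2023.
\bibitem{ORU} I. V. Oseledets, M. V. Rakhuba, and A. Uschmajew, \emph{Local convergence of alternating low-rank optimization methods with overrelaxation}, Numer. Linear Algebra Appl., 30 (2023), e2459.
\bibitem{Powell} M. J. D. Powell, \emph{A new algorithm for unconstrained optimization}, in Nonlinear Programming, Academic Press, 1970, pp.~31--65.
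\bibitem{RB} Q. Rebjock and N. Boumal, \emph{Optimization over bounded-rank matrices through a desingularization enables joint global and local guarantees}, arXiv:2406.14211, 2024.
\bibitem{SU} R. Schneider and A. Uschmajew, \emph{Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality}, SIAM J. Optim., 25 (2015), pp.~622--646.
\bibitem{Young} D. Young, \emph{Iterative methods for solving partial difference equations of elliptic type}, Trans. Amer. Math. Soc., 76 (1954), pp.~92--111.
\bibitem{Zalka} C. Zalka, \emph{Grover's quantum searching algorithm is optimal}, Phys. Rev. A, 60 (1999), pp.~2746--2751.
\end{thebibliography}
\end{document}
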